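# Which datapoint does SGD select? A Born rule for single-neuron autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

On orthonormal data, a single-neuron ReLU autoencoder trained by full-batch gradient descent converges to a dense mixture $w_{\rm GD}$ of the datapoints, while SGD converges to one datapoint. We determine which one, and when. In high dimension, with Gaussian initialization and any fixed step-size $\alpha\le 1/4$, SGD selects $a_i$ with probability $\langle w_{\rm GD},a_i\rangle^2$, up to a vanishing error in total variation. Selection takes $\kappa(\alpha)^{-1}\log m$ epochs on $m$ datapoints, where $\kappa$ is explicit, and has non-Gaussian fluctuations of order $\sqrt{\log m}$. Both facts follow from a joint limit law that covers all spread-out initializations of non-vanishing size, including some for which the squared-correlation rule fails. In contrast, every without-replacement order needs $\Omega(m/\log m)$ epochs, so sampling with replacement selects a feature exponentially faster.

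## 1. Introduction and Related Work

When a loss has many global minima, the implicit bias of a randomized algorithm is a probability distribution on them. Usually only the support of this distribution is known. We compute the distribution itself in the model of [1], a weight-tied single-neuron autoencoder on orthonormal data.

In [1] it is shown that gradient descent (GD) rescales the positively correlated part of the initialization, and it is conjectured that stochastic gradient descent (SGD) converges to a single datapoint. Ghosh, Frei, Ha and Yu [2] proved the conjecture for random mini-batches and step-sizes up to $1/5$. They note that their theorem does not give the distribution of the limit, and it does not say how the selection time depends on the dimension. Figure 1 of [1] shows that the outcome is delicate: in that run, SGD picks the datapoint that was initially *less* correlated with the neuron.

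We ask whether the dense solution of GD predicts the choice made by SGD. It does, by the formula that describes a quantum measurement of the unit vector $w_{\rm GD}$ in the data basis. In models of repeated measurement this Born rule holds because the squared coordinates are martingales [3]. Here they are not martingales, and the rule is a high-dimensional effect that depends on the initialization (Corollary 3).

The mechanism is related to the breakdown of the law of large numbers for sums of independent random exponentials, as in the random energy model [4, 5, 6]. In our problem the summands interact, and the interaction decides whether a large summand takes over. We borrow size-biased changes of measure from branching processes [7] and Cramér-type asymptotics from renewal theory [8, 9]. The local attraction of a datapoint is an instance of stochastic collapse [10]. Finally, Beneventano [11] describes regimes in which sampling without replacement crosses flat regions faster than sampling with replacement. Theorem 5 gives a separation in the opposite direction.

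## 2. Main Results

### 2.1. Setting

Let $a_1,\dots,a_m\in\mathbb R^n$ be orthonormal, and let
$$\ell(w;x)=\tfrac12\big\|x-w\max(\langle w,x\rangle,0)\big\|^2 .$$
A step of SGD is $w\leftarrow w-\alpha\nabla_w\ell(w;a_i)$, where $i$ is uniform on $[m]$ and independent of the past. The step-size $\alpha\in(0,1/4]$ is fixed throughout. An epoch is $m$ steps.

Let $S=\{i\in[m]:\langle w(0),a_i\rangle>0\}$, and let $\Pi_S$ be the projection onto $\operatorname{span}(a_i:i\in S)$. For a fixed $\beta>0$ we assume
$$\|w(0)\|<1,\qquad \|\Pi_Sw(0)\|^2\ge\beta. \tag{1}$$
The limit of GD found in [1, Theorem 2] and its squared coordinates are
$$w_{\rm GD}=\frac{\Pi_Sw(0)}{\|\Pi_Sw(0)\|},\qquad p_i=\langle w_{\rm GD},a_i\rangle^2,\qquad p_{\max}=\max_ip_i .$$

SGD converges almost surely to $a_I$ for a random $I\in S$ (see [2], or Lemma 8 for our range of $\alpha$). The *selection time* $\mathcal T$ is the first time, measured in epochs, from which $\|w-a_I\|\le1/2$ holds forever. We write $G$ for the standard normal distribution function and set
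$$\lambda=(2\sqrt{1+\alpha}-1)^2,\qquad \kappa=\lambda\log\lambda-\lambda+1,\qquad v=\lambda\log^2\lambda .$$

### 2.2. An informal picture

While the neuron is spread out, each visit to $a_i$ multiplies its squared coordinate by about $\lambda$ relative to the others. Most of the mass is therefore carried by the rare datapoints that have been visited $\lambda$ times per epoch. Their log-weights grow at speed $\kappa$ with variance $v$ per epoch. The time at which such a datapoint reaches a weight of order one has approximate distribution function
$$F_i(t)=G\left(\frac{\kappa t-L_i}{\sqrt{vL_i/\kappa}}\right),\qquad L_i=\log\frac1{p_i}.$$

Put $F=\sum_{i\in S}p_iF_i$. A coordinate that emerges in this way takes over with probability proportional to its share of the mass, and otherwise fades. The mass still waiting to emerge is $1-F$. This suggests that $a_i$ is selected with hazard $\gamma\,p_i\,dF_i/(1-F)$ for some constant $\gamma$.

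### 2.3. Stochastic Gradient Descent

Our main theorem confirms this picture. The results of this section are proved in Appendix A.

**Theorem 1** *There is a constant $\gamma\in(0,1)$, depending only on $\alpha$, with the following property. Along any sequence of datasets and initializations satisfying (1) and $p_{\max}\to0$,*
$$\sup_{A\subseteq S,\ 0\le t\le\infty}\left|\mathbb P(I\in A,\ \mathcal T\le t)-\gamma\sum_{i\in A}p_i\int_{-\infty}^t(1-F)^{\gamma-1}\,dF_i\right|\longrightarrow0 .$$

For a Gaussian initialization the functions $F_i$ nearly coincide, and $\gamma$ drops out of the law of $I$.

**Corollary 2 (Born rule)** *Let $w(0)\sim\mathcal N(0,(\sigma_{\rm init}^2/n)\mathbf I_n)$, where $\sigma_{\rm init}\in(0,1)$ is fixed and $m=\Omega(n)$. As $n\to\infty$, in probability over $w(0)$,*
$$\sum_{i=1}^m\Big|\mathbb P(I=i\mid w(0))-\langle w_{\rm GD},a_i\rangle^2\Big|\to0,$$
*and for every $s\in\mathbb R$,*
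$$\mathbb P\left(\mathcal T>\frac{\log m}{\kappa}+s\sqrt{\frac{v\log m}{\kappa^3}}\ \Big|\ w(0)\right)\to(1-G(s))^\gamma .$$
*Moreover, the rescaled initial correlation $\sqrt n\,\langle w(0),a_I\rangle/\sigma_{\rm init}$ of the selected datapoint converges in law to the density $\sqrt{2/\pi}\,y^2e^{-y^2/2}$ on $y>0$.*

Thus SGD retains a bias from its initialization, but it selects the initially most correlated datapoint with vanishing probability. The Born rule can fail when the initialization has two scales. The failure favors the *smaller* coordinates.

**Corollary 3** *Suppose that (1) holds, that $p_i=1/(2k)$ on a set $A$ of $k$ indices, and that $p_i=1/(2k^2)$ on $k^2$ other indices. As $k\to\infty$,*
$$\mathbb P(I\in A)\to1-2^{-\gamma}<\tfrac12=\sum_{i\in A}p_i .$$

**Remark 4** *The constant $\gamma$ is defined in Proposition 10 through a two-dimensional Markov process, and we do not have a closed form for it. At the step-size $\alpha=1/4$ used in [1], $1/\kappa\approx8.35$. Our results are asymptotic, and we claim no rate of convergence.*

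### 2.4. Cyclic and Reshuffled Stochastic Gradient Descent

The speed of selection comes from fluctuations in the visit counts. The next result, proved in Appendix B, shows what happens without them.

**Theorem 5** *Assume (1), and suppose that each epoch visits every datapoint exactly once, in an arbitrary order. There are $c,C>0$, depending only on $\alpha$ and $\beta$, such that $\max_{i\in[m]}\langle w,a_i\rangle\le C\sqrt{p_{\max}}$ throughout the first $c/p_{\max}$ epochs.*

In the setting of Corollary 2, $p_{\max}=O(\log m/m)$ with high probability. Cyclic SGD, random reshuffling and adaptively chosen permutations therefore all need $\Omega(m/\log m)$ epochs to approach a datapoint.

## 3. Conclusion

From a Gaussian initialization in high dimension, the two solutions contrasted in [1] are closely linked. GD computes a probability vector, and SGD draws a sample from it in logarithmically many epochs. We have treated batch-size one. The selection law for batches comparable to the dataset, and the selection law without replacement, are natural next questions.

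## Appendix A. Proofs for Section 2.3

We run SGD in continuous time. Datapoint $i$ is visited at the jumps of a rate-one Poisson process $K_i$, and these processes are independent. We return to epochs at the end of Appendix A.4. The *drift* of a process is the time derivative of its compensator. Constants $c,C$ never depend on $m$ or $n$.

### A.1. Dynamics of SGD

For $i\in S$ define
$$u_i=\langle w,a_i\rangle^2,\quad \Phi=\sum_{i\in S}u_i,\quad N=\|w\|^2,\quad \Psi=N-\Phi,\quad q_i=u_i/\Phi .$$
Thus $q_i(0)=p_i$. A visit to a datapoint with nonpositive correlation does nothing. A visit to $i\in S$, with $u=u_i$, multiplies $\langle w,a_i\rangle$ by $1+\alpha(2-N-u)$ and the component orthogonal to $a_i$ by $1-\alpha u$. Relative to all other squared coordinates, $u_i$ is therefore multiplied by $R_i=R(u_i,N)$, where
$$R(u,N)=\Big(1+\frac{\alpha(2-N)}{1-\alpha u}\Big)^2,\qquad r=r(N):=R(0,N).$$

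Let $f(N)=4\alpha(1-N)+\alpha^2(2-N)^2$. Expanding the squares gives the new squared norm:
$$\begin{aligned}N'&=N+uf(N)+\alpha^2u^2(3N-4)\\&=N+4\alpha u(1-N)+\alpha^2u\big[(2-N-u)^2+u(N-u)\big].\end{aligned} \tag{2}$$
The function $f$ vanishes at $N_*=2\sqrt{1+\alpha}/(1+\sqrt{1+\alpha})\in(1,17/16]$, and $r(N_*)=\lambda$. Put
$$D=|N-N_*|+\Psi .$$
Call a state *admissible* if every $u_i\in(0,1)$, $N\le6/5$, and $\min(N,1)-\Psi\ge\beta$. The initial state is admissible by (1).

**Lemma 6** *Admissibility and the signs of the correlations are preserved. A visit with $u=u_i$ satisfies*
$$1-N'\le(1-4\alpha u)(1-N),\qquad \Psi'\le(1-\alpha u)\Psi,\qquad D'\le(1-\alpha u)D+\alpha u^2. \tag{3}$$
*In an admissible state, $\Phi\ge\beta$, $\ 1+\alpha\le r\le R_i\le3$, $\ R_i-r\le Cu_i$, and $|r-\lambda|\le CD$.*

**Proof** Both multipliers are positive. A correlation $c\in(0,1)$ is mapped to at most $c(3-c^2)/2<1$. The first inequality in (3) follows from the second line of (2), and it shows that $\min(N,1)$ never decreases. The bound on $\Psi'$ is immediate.

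Write $f(N)=b\,(N_*-N)$, where $b=4\alpha+\alpha^2(4-N-N_*)\in[4\alpha,5\alpha]$. Then $|1-bu|\le1-\alpha u$, so the first line of (2) gives the bound on $D'$.

That line also gives $N'\le N+bu(N_*-N)$. This is at most $\max(N,N_*)$ unless $bu>1$ and $N<N_*$. In that case $N\ge u>4/5$, so $N'\le N_*+(N_*-4/5)/4<6/5$. The remaining claims follow from the definitions. ■

For small $\delta>0$, let $T$ be the first time that $\|w-a_i\|\le\delta$ for some $i\in S$, and let $J$ be this index.

**Lemma 7** *There is $\theta=\theta(\alpha)>0$ such that the following hold from every admissible state, for all small $\delta$.*

1. *If $\|w-a_i\|\le\delta$, then with probability at least $1-(2\delta)^\theta$ the neuron stays within $1/2$ of $a_i$ forever and converges to $a_i$.*
2. *If $q_i\ge\eta$, then $\mathbb P(T\le1)\ge c(\alpha,\beta,\delta,\eta)>0$.*

**Proof** Let $\omega=(N-u_i)/u_i$, and note that $N\le1+\omega$. A visit to $i$ divides $\omega$ by $R_i$. A visit to $j\ne i$ multiplies it by $1+(R_j-1)u_j/(N-u_i)$.

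(1) By concavity, for $\theta\in(0,1)$ the drift of $\omega^\theta$ is at most
$$\omega^\theta\Big[R_i^{-\theta}-1+\theta\max_{j\ne i}(R_j-1)\Big].$$
Initially $\omega\le2\delta^2$, and by (3) we have $N\ge(1-\delta)^2$ forever. While $\omega\le\delta$, the bracket is therefore
$$(1-\alpha)^{2\theta}-1+\theta(2\alpha+\alpha^2)+O(\delta).$$
Since $-2\log(1-\alpha)>2\alpha+\alpha^2$, this is at most $-c<0$ if we choose $\theta$ small and then $\delta$ small. Hence $e^{ct}\omega^\theta$, stopped when $\omega>\delta$, is a supermartingale. With probability at least $1-(2\delta)^\theta$ it is never stopped, and then $\omega\to0$. On this event $N\to1$ by (3).

(2) For $t\le1$,
$$\omega(t)\le\frac{\Psi(0)+\sum_{j\ne i}u_j(0)3^{K_j(1)}}{\beta\eta\,(1+\alpha)^{K_i(t)}} .$$
The numerator is independent of $K_i$ and has mean at most $6e^2/5<9$. So it is at most $18$ with probability at least $1/2$. Suppose also that $K_i(1)\ge2k$, with $k$ large. From the $k$th visit to $i$ until time $1$, $\omega$ is as small as we like and $u_i\ge\beta/2$. By (3), the next $k$ visits reduce $(1-N)^+$ to at most $(1-2\alpha\beta)^k$. For $k=k(\alpha,\beta,\delta,\eta)$ this forces $T\le1$. ■

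**Lemma 8** *Let $\Gamma=\sum_iq_i^2$. Then*
$$\mathbb E\int_0^T(\Gamma+D)\,dt\le C(\alpha,\beta,\delta).$$
*In particular, SGD converges almost surely to some $a_I$ with $I\in S$.*

**Proof** Apply Lemma 7(2) on successive unit intervals, each started at the next time when $\max_iq_i\ge\eta$. This bounds the expected time before $T$ with $\max_iq_i\ge\eta$ by $1/c(\alpha,\beta,\delta,\eta)$.

A visit to $j$ changes $\Gamma$ to
$$\frac{\Gamma+(R_j^2-1)q_j^2}{(1+(R_j-1)q_j)^2}\ \ge\ \big(\Gamma+(R_j^2-1)q_j^2\big)\big(1-2(R_j-1)q_j\big).$$
Summing over $j$ and using $R_j=r+O(q_j)$, we find that $\Gamma$ has drift at least $\Gamma[(r-1)^2-C\max_iq_i]$. For small $\eta=\eta(\alpha)$, this is at least $\alpha^2\Gamma/2-C\mathbf 1\{\max_iq_i\ge\eta\}$. Since $\Gamma\le1$, Dynkin's formula bounds $\mathbb E\int_0^T\Gamma\,dt$. By (3), $D$ has drift at most $-\alpha\beta D+2\alpha\Gamma$, which bounds $\mathbb E\int_0^TD\,dt$.

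Finally, $\Gamma\ge1/m$ gives $T<\infty$ almost surely. Letting $\delta\to0$ in Lemma 7(1) gives convergence. ■

### A.2. One Large Coordinate

When all coordinates but one are tiny, their combined effect is deterministic. Define the *one-spike process* $(u,N)$ on $\{0<u<\min(N,1),\ \beta\le N\le6/5\}$ as follows. At rate one it jumps to $\big(u(1+\alpha(2-N-u))^2,\,N'\big)$, with $N'$ as in (2). Between jumps,
$$\dot u=-2\alpha u(N-u),\qquad \dot N=(N-u)f(N). \tag{4}$$
The odds $x=u/(N-u)$ are multiplied by $R=R(u,N)$ at a jump and satisfy $\dot x=-(r-1)x$ between jumps. We say that the spike *wins* if $(u,N)\to(1,1)$. Let $H$ be the probability of winning, as a function of the initial state.

**Lemma 9** *$H$ is continuous and is bounded away from zero on each set $\{x\ge\eta\}$. If $N-2\sqrt u+1\le\delta^2$ with $\delta$ small, then $H\ge1-(2\delta)^\theta$.*

**Proof** The proof of Lemma 7 applies with $\omega=1/x$. Indeed, $\omega^\theta$ has drift $\omega^\theta[R^{-\theta}-1+\theta(r-1)]$, the flow increases $\omega$ by a factor at most $e^2$ in unit time, and the flow does not increase $(1-N)^+$. This gives both lower bounds. By Lévy's zero–one law, $x\to0$ almost surely on the event that the spike does not win.

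The drift of $\sqrt x$ is
$$\sqrt x\,\Big[\sqrt R-\sqrt r-\tfrac12(\sqrt r-1)^2\Big], \tag{5}$$
which is negative for small $x$. Hence $H\le C\sqrt x$.

Thus $H$ is uniformly near $0$ when $x$ is small and uniformly near $1$ close to $(1,1)$. At a large fixed time $t$, the process is in one of these two regions with high probability. Given the jump times, the state at time $t$ is continuous in the initial state. Continuity now follows from $H=\mathbb EH(u_t,N_t)$. ■

**Proposition 10** *The limit $\gamma=\lim_{x\to0,\,N\to N_*}H/x$ exists and lies in $(0,1)$.*

**Proof** Use coordinates $(y,N)$ with $y=\log x$. Put $\psi=H/x$ and $D=|N-N_*|$. Let $\tau(a)$ be the first time that $x\ge a$. Fix a small $a_0$, and start in the region $\mathcal R=\{x<a_0,\ D\le2a_0\}$. By (3) and (4), we have $D\le2a_0$ and $x\le3a_0$ up to and including time $\tau(a_0)$. All stopping times below are at most $\tau(a_0)$.

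*Step 1: change of measure.* Under $\mathbb Q$, let the jump process $K$ have rate $\lambda$. Put
$$\xi_t=y_0+K(t)\log\lambda-(\lambda-1)t,\qquad \Delta=y-\xi .$$
Then $d\mathbb Q/d\mathbb P=e^{\xi_t-y_0}$ up to time $t$. Under $\mathbb Q$ the drift of $y$ is $\lambda\log R-r+1\ge\kappa/2$, so $\tau(a_0)$ is finite. Also, $x$ has drift at least $\alpha^2x$, and $D$ has drift at most $-\alpha D+Cx^2$. A winning spike must reach $a_0$, so for every stopping time $\tau\le\tau(a_0)$,
$$\psi(y_0,N_0)=\mathbb E_{\mathbb Q}\big[e^{\Delta_\tau}\psi(y_\tau,N_\tau)\big]. \tag{6}$$

The jumps of $\Delta$, and its derivative between jumps, are $O(D+x)$. Choose $M$ large, and then $a_0$ so small that $1+MD-Mx\in[1/2,3/2]$. The drift of $e^{\pm2\Delta}(1+MD-Mx)$ is at most
$$e^{\pm2\Delta}\big[C(D+x)+M(-\alpha D+Cx^2-\alpha^2x)\big]\le0,$$
where $C$ does not depend on $M$. Therefore
$$\mathbb E_{\mathbb Q}\cosh(2\Delta_\tau)\le1+C(D_0+a)\qquad\text{whenever }\tau\le\tau(a),\ \ x_0<a\le a_0. \tag{7}$$
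Take $\tau=\tau(a_0)$ in (6). Lemma 9, (7) and Jensen's inequality show that $c\le\psi\le C$ on $\mathcal R$.

*Step 2: $\psi$ is uniformly continuous on $\mathcal R$ in the coordinates $(y,N)$.* Run two copies with the same jump times, until the first time $\tau$ at which either reaches $a_0$. The flow is
$$\dot y=1-r(N),\qquad \dot N=Nf(N)/(1+e^y).$$
On the convex set $\mathcal R$ we have $\partial_N\dot N\le-\alpha$ and $\partial_y\dot N=O(x)$. The jump of $y$ has $y$-derivative $O(x)$ and $N$-derivative $O(1)$. Both derivatives of the jump of $N$ are $O(x)$.

Hence, for a large constant $M'$, the distance $V=|y-\tilde y|+M'|N-\tilde N|$ has drift at most $C(x+\tilde x)V$. So $V\exp(-C\int(x+\tilde x)\,dt)$ is a supermartingale. The drift bound for $x$ gives $\mathbb E_{\mathbb Q}\int_0^\tau(x+\tilde x)\,dt\le6a_0/\alpha^2$. It follows that $V_\tau\to0$ in probability as $V_0\to0$, uniformly in the starting points.

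At time $\tau$ one copy has $x\in[a_0,3a_0]$, and near this compact set $\psi$ is uniformly continuous by Lemma 9. Also $|\Delta_\tau-\tilde\Delta_\tau|\le V_\tau+V_0$. The claim follows from (6), with uniform integrability supplied by (7).

*Step 3: existence of the limit.* Fix $a$ much smaller than $a_0$, and let $x_0<a$. Let $\zeta$ be the first time that $\xi\ge\log a$, and take $\tau=\zeta\wedge\tau(2a)$. If $\tau<\zeta$, then $\Delta_\tau\ge\log2$. Moreover $D_\tau\le\max(D_0,4a)$. By (6), (7) and Step 2,
$$\psi(y_0,N_0)-\mathbb E_{\mathbb Q}\psi(\xi_\zeta,N_*)\to0\qquad\text{as }a,D_0\to0,$$
uniformly in $y_0<\log a$.

At its jump times, $\xi$ is a random walk whose steps have a density and a positive mean. By the renewal theorem [8, Chs. XI–XII], its overshoot $\xi_\zeta-\log a$ converges in law as $y_0\to-\infty$. So $\mathbb E_{\mathbb Q}\psi(\xi_\zeta,N_*)$ converges for each fixed $a$. Letting $a\to0$ shows that the upper and lower limits of $\psi$ agree. The limit is positive by Step 1.

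*Step 4: $\gamma<1$.* Under $\mathbb P$, the share $q=u/N$ has drift
$$q(1-q)\,\frac{(R-r)-(R-1)(r-1)q}{1+(R-1)q}.$$
Since $\sqrt R-\sqrt r=\alpha u(\sqrt R-1)$,
$$\frac{R-r}{(R-1)(r-1)q}=\frac N{2-N}\cdot\frac{\sqrt R+\sqrt r}{(\sqrt R+1)(\sqrt r+1)}\le\frac32\cdot\frac12 .$$
The drift is thus at most $-cq^2(1-q)$, and $H\le q$.

If $x\in[1,3]$, then with probability $e^{-1}$ there is no jump before time $1$, and $x$ stays in $[e^{-2},3]$. Hence $H\le\mathbb Eq(1)\le(1-c')q$ at such states. Optional stopping at $\tau(1)$ extends this bound to $x<1$, so $\gamma\le1-c'$. ■

We now compare SGD with the one-spike process.

**Proposition 11** *Fix a small $\delta$ and a compact set $\mathcal K$ of one-spike states. Let $\eta\to0$, and let $h\to\infty$ sufficiently slowly. Uniformly over admissible states with $(u_i,N)\in\mathcal K$, $\Psi\le\eta$ and $\max_{j\ne i}u_j\le\eta$,*
$$H(u_i,N)-o(1)\le\mathbb P(T\le h,\ J=i)\le\frac{H(u_i,N)}{1-(4\delta)^\theta}+o(1).$$

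**Proof** First fix $h$. Since $u_j(t)\le u_j(0)3^{K_j(t)}$,
$$\mathbb E\sup_{t\le h}\sum_{j\ne i}u_j^2\le2\eta e^{8h}.$$
In particular $\mathbb P(T\le h,J\ne i)\to0$. A visit to $j\neq i$ changes $(u_i,N)$ by $u_j\cdot(-2\alpha u_i,f(N))+O(u_j^2)$, and $\sum_{j\ne i}u_j=N-u_i-\Psi$. By Doob's inequality, the total effect of these visits is the integral of the vector field (4), up to an error $O_h(\sqrt\eta)$ in mean, uniformly on $[0,h]$.

Drive the one-spike process by $K_i$. Its vector field and jump map are Lipschitz. By Gronwall's inequality, the two processes are uniformly close on $[0,h]$ in probability. A diagonal argument extends this to slowly growing $h$.

Recall that $\|w-a_i\|^2=N-2\sqrt{u_i}+1$. If SGD comes within $\delta$ of $a_i$ by time $h$, then, up to probability $o(1)$, the one-spike process comes within $2\delta$. Lemma 9 now gives the upper bound.

For the lower bound, pass to a subsequence along which the initial states converge in $\mathcal K$. A winning spike from the limiting state comes within $\delta/2$ in finite time. The bound follows from continuity in the initial state. ■

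### A.3. The Emergence of Candidates

We now work along a sequence as in Theorem 1, so that $L_*=\min_iL_i\to\infty$. Fix small $\delta$ and $z$, and then a much smaller $\varepsilon$. Constants may depend on $\delta$ and $z$, but not on $\varepsilon$.

A number is *negligible* if its limit superior in absolute value along the sequence tends to zero as $\varepsilon\to0$. A random variable $U$ is negligible if $\mathbb E\min(|U|,1)$ is.

Define unnormalized weights
$$x_i(t)=p_i\prod_{\text{visits }s\le t\text{ to }i}R_i(s)\ \exp\Big(-\int_0^t(r-1)\,ds\Big),\qquad Z=\sum_{i\in S}x_i,$$
where each multiplier is evaluated just before the visit. Let $\sigma$ be the first time at which $t=T$, or $Z\le z$, or $\int_0^tD\,ds\ge L_*^{1/4}$. **After $\sigma$, we replace both $R_i$ and $r$ by $\lambda$** in this and the following definitions. On $[0,\sigma]$ we have $Z\ge z$ and $q_i=x_i/Z$. Hence at all times
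$$0\le R_i-r\le Cx_i,\qquad \int_0^\infty|r-\lambda|\,dt\le CL_*^{1/4}. \tag{8}$$

Index $i$ becomes a *candidate* at $\tau_i=\inf\{t:x_i\ge\varepsilon\}$. We may assume $p_{\max}<\varepsilon$, so $x_i\le3\varepsilon$ on $[0,\tau_i]$. Put $t_1=2\max_iL_i/\kappa$ and $\hat\tau_i=\tau_i\wedge t_1$.

Write $x_i=Y_iW_i$, where $W_i(t)=\exp\int_0^t(R_i-r)\,ds$. Then $Y_i/p_i$ is the likelihood-ratio martingale that changes the intensity of $K_i$ to $R_i$. For a set $\mathcal I$ of one or two indices, let $\mathbb Q_{\mathcal I}$ have density $\prod_{i\in\mathcal I}Y_i(\hat\tau_i)/p_i$. Under this measure, each $K_i$ with $i\in\mathcal I$ has intensity $R_i$ until $\hat\tau_i$. For every event $E$,
$$\mathbb E\Big[\prod_{i\in\mathcal I}x_i(\hat\tau_i);E\Big]=\prod_{i\in\mathcal I}p_i\cdot\mathbb E_{\mathbb Q_{\mathcal I}}\Big[\prod_{i\in\mathcal I}W_i(\hat\tau_i);E\Big]. \tag{9}$$

**Lemma 12** *For $i\in\mathcal I$, $\mathbb E_{\mathbb Q_{\mathcal I}}W_i(\hat\tau_i)^4\le1+C\varepsilon$. Under $\mathbb Q_{\mathcal I}$, the variables $(\kappa\tau_i-L_i)/\sqrt{vL_i/\kappa}$, $i\in\mathcal I$, converge to independent standard normals, uniformly in $\mathcal I$.*

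**Proof** We work under $\mathbb Q_{\mathcal I}$. Before $\hat\tau_i$, the drift of $x_i$ is $x_i[R_i(R_i-1)-(r-1)]\ge\alpha^2x_i$. Therefore
$$(6\varepsilon-x_i)\exp\Big(\frac{\alpha^2}{6\varepsilon}\int_0^tx_i\,ds\Big)$$
is a supermartingale up to $\hat\tau_i$, and the exponential factor has mean at most $2$. The bound on $W_i$ follows from (8) and Jensen's inequality.

Let $M_i$ be the martingale $\int\log R_i\,(dK_i-R_i\,dt)$, stopped at $\hat\tau_i$. By (8) and the bound just proved,
$$\log x_i(\hat\tau_i)+L_i=\int_0^{\hat\tau_i}(R_i\log R_i-r+1)\,dt+M_i(\hat\tau_i)=\kappa\hat\tau_i+M_i(\hat\tau_i)+O(L_*^{1/4}),$$
$$\langle M_i\rangle(\hat\tau_i)=\int_0^{\hat\tau_i}R_i\log^2R_i\,dt=v\hat\tau_i+O(L_*^{1/4}),$$
where the errors are bounded in $L^1$.

The left side of the first line is at most $L_i$. Taking expectations gives $\mathbb E\hat\tau_i=O(L_i)$, and so $M_i(\hat\tau_i)=O_P(\sqrt{L_i})$. Thus $\hat\tau_i<t_1$ with probability tending to one. On this event $\log x_i(\hat\tau_i)=O_\varepsilon(1)$, whence
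$$\kappa\tau_i-L_i=-M_i(\hat\tau_i)+o_P(\sqrt{L_i}),\qquad \langle M_i\rangle(\hat\tau_i)/L_i\to v/\kappa .$$

We apply the martingale central limit theorem [12, Ch. VIII]. It says that square-integrable martingales starting at zero, with uniformly vanishing jumps and terminal predictable variation tending in probability to a constant $s^2$, have terminal values tending in law to $\mathcal N(0,s^2)$. Distinct $M_i$ are orthogonal, so this applies to every linear combination of the $M_i/\sqrt{L_i}$. The argument holds along any sequence of sets $\mathcal I$, which gives uniformity. ■

For $A\subseteq S$ define
$$F^A=\sum_{i\in A}p_iF_i,\qquad B^A(t)=\sum_{i\in A}x_i(\tau_i)\mathbf 1\{\tau_i\le t\},\qquad X(t)=\sum_{i\in S}x_i(t\wedge\tau_i).$$

**Lemma 13**

1. *$X$ is a submartingale with $\mathbb EX(t_1)\le2$, and $\sup_{t\le t_1}|X-1|$ is negligible.*
2. *$\mathbb E\sup_{t\le t_1}|B^A-F^A|$ is negligible, uniformly in $A$.*
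3. *Let $h=o(\sqrt{L_*})$. With probability $1-o(1)$, no two candidate times in $[0,t_1]$ are within $2h$ of each other. The probability that a given interval of length $h$ contains such a time is $o(1)$, uniformly in the interval.*

**Proof** (1) The martingales $Y_i(t\wedge\tau_i)$ are orthogonal, are bounded by $3\varepsilon$, and have means $p_i$. Their sum has mean $1$ and variance at most $3\varepsilon$. The difference between $X$ and this sum is a nonnegative submartingale. Its mean is at most $C\varepsilon$ by (9) and Lemma 12. Now apply Doob's inequalities.

(2) By (9) and Lemma 12, uniformly in $A$ and $t\le t_1$,
$$\mathbb EB^A(t)=F^A(t)+O(\varepsilon)+o(1),\qquad \mathbb EB^A(t)^2\le F^A(t)^2+O(\varepsilon)+o(1).$$
Here the diagonal terms of the square contribute at most $3\varepsilon\,\mathbb EB^A(t)$. Both $B^A$ and $F^A$ are monotone, so it suffices to use these bounds on a finite grid along which $F$ has small increments.

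(3) Since $x_i(\tau_i)\ge\varepsilon$, (9) and the Cauchy–Schwarz inequality bound the probability of a close pair by
$$C\varepsilon^{-2}\sum_{i\ne j}p_ip_j\,\mathbb Q_{\{i,j\}}(|\tau_i-\tau_j|\le2h)^{1/2}.$$
By Lemma 12, $\tau_i-\tau_j$ is asymptotically Gaussian on the scale $\sqrt{L_i+L_j}$, so this bound is $o(1)$. The last claim follows in the same way with one index. ■

The next lemma shows that candidates compete one at a time.

**Lemma 14** *Fix $\eta>0$ and let $h\to\infty$. With probability $1-o(1)$, the following hold.*

1. *If $x_i(t)\ge\varepsilon$ and $t\le\sigma\wedge t_1$, then $t\le\tau_i+h$.*
2. *At every $\tau_i\le\sigma\wedge t_1$ we have $\max_{j\ne i}x_j\le\eta$, $\ \Psi\le\eta$, and $D\le3\varepsilon/z$.*

**Proof** We may assume $h=o(\sqrt{L_*})$ and $\eta<\varepsilon$. Outside an event of probability $2/M$ we have $\sup_{t\le t_1}X\le M$. We argue on this event and let $M\to\infty$ at the end. There are at most $M/\varepsilon$ candidates, so
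$$Z\le M+(M/\varepsilon)\max_jx_j .$$

(1) Fix $\eta'<\varepsilon$. If the claim fails, there are two possibilities.

First, some candidate may stay above $\eta'$ for time $h$ before $\sigma\wedge t_1$. During this time $\max_jq_j\ge\eta'/(2M)$. By Lemma 8 this has probability $O(M^2/(\eta'^2h))=o(1)$.

Second, some candidate may fall to $\eta'$ and return to $\varepsilon$. By (5) and (8), $\sqrt{x_i}$ is a supermartingale while $x_i<\varepsilon$. The expected number of candidates is at most $2/\varepsilon$, so this has probability at most $(2/\varepsilon)\sqrt{\eta'/\varepsilon}$. Now let $\eta'\to0$.

(2) Apply part (1) and Lemma 13(3) with $\eta$ in place of $\varepsilon$. They show that no two weights are simultaneously at least $\eta$ on $[0,\sigma\wedge t_1]$. This is the first claim.

At level $\varepsilon$, the same results show that $\tau_i>h$ and that all weights are below $\varepsilon$ on $[\tau_i-h,\tau_i)$. In particular $Z(\tau_i-h)\le X(\tau_i-h)\le M$, while $Z(\tau_i)\ge z$. Between visits, $\log Z$ decreases at rate at least $\alpha$. A visit to $j$ increases it by at most $2q_j\le2u_j/\beta$. Summing over the visits in $(\tau_i-h,\tau_i]$ gives
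$$\sum u_j\ge\frac\beta2\big(\alpha h-\log(M/z)\big)\to\infty .$$
Each of these visits has $u_j\le2\varepsilon/z$. By (3), it multiplies both $\Psi$ and $(D-2\varepsilon/z)^+$ by at most $1-\alpha u_j$. The remaining claims follow. ■

### A.4. Proof of Theorem 1

Define $t_*$ by $F(t_*)=1-2z$. Eventually $0<t_*<t_1$. Choose $\eta\to0$ so slowly that Lemma 14 still holds. Then choose $h\to\infty$, with $h=o(\sqrt{L_*})$, so slowly that Proposition 11 applies with $2\eta/z$ in place of $\eta$.

*Step 1: the state seen by a candidate.* The indices that are not yet candidates have total weight $X-B^S$. By Lemma 13, this equals $1-F$ up to a negligible error, uniformly on $[0,t_1]$. Hence $Z>z$ on $[0,t_*]$ outside an event of negligible probability. Together with Lemma 8, this shows that $\sigma=T$ or $\sigma>t_*$, again outside such an event.

At a time $\tau_i\le\sigma\wedge t_*$, the earlier candidates have total weight at most $\eta X(t_1)/\varepsilon=o_P(1)$. Thus $Z(\tau_i)-(1-F(\tau_i))$ is negligible, uniformly over these $i$.

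Let $E_i$ be the event that all of the following hold:

- $\tau_i<\sigma$ and $\tau_i\le t_*$;
- the bounds of Lemma 14(2) hold at $\tau_i$;
- $|Z(\tau_i)-1+F(\tau_i)|\le\nu(\varepsilon)$.

This event is determined at time $\tau_i$. If $\nu(\varepsilon)\to0$ slowly enough, then outside an event of negligible probability, $E_i$ holds for every $i$ with $\tau_i<T$ and $\tau_i\le t_*$.

*Step 2: the hazard.* Let $V_i=\{T\le\tau_i+h,\ J=i\}$. On $E_i$, the share $q_i=x_i/Z$ at time $\tau_i$ lies in $[\varepsilon/2,3\varepsilon/z]$, and $|N-N_*|\le3\varepsilon/z$. The strong Markov property and Propositions 10 and 11 give, on $E_i$,
$$\mathbb P(V_i\mid\mathcal F_{\tau_i})=(\gamma+e_i)\frac{x_i(\tau_i)}{1-F(\tau_i)}, \tag{10}$$
where $|e_i|$ is at most $2(4\delta)^\theta$ plus a negligible number.

Fix $A\subseteq S$ and $t\in[0,t_*]$. We claim that, up to negligible probability, $\{J\in A,T\le t\}$ is the disjoint union over $i\in A$ of $E_i\cap\{\tau_i\le t\}\cap V_i$. Indeed, if $T=\sigma\le t_*$, then $x_J(T)\ge Z/2>3\varepsilon$, so $\tau_J<T\le\tau_J+h$ by Lemma 14(1). Conversely, an event of the union with $T>t$ requires a candidate time in $[t-h,t]$, which Lemma 13(3) excludes.

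Sum (10) over $i\in A$, using $\mathbb EB^S(t_1)\le2$ and the $L^1$ bound of Lemma 13(2). Up to a negligible error,
$$\mathbb P(J\in A,T\le t)=\gamma\,\mathbb E\int_0^t\frac{\mathbf 1\{s<T\}}{1-F(s)}\,dB^A(s)+O_z(\delta^\theta).$$
Here and below, the constant in $O_z$ does not depend on $\delta$.

The integrand has total variation at most $1/z$. Integration by parts and Lemma 13(2) therefore let us replace $B^A$ by $F^A$. Letting $\varepsilon\to0$ gives, uniformly in $A$ and $t\le t_*$,
$$\mathbb P(J\in A,T\le t)=\gamma\int_0^t\frac{\mathbb P(T>s)}{1-F(s)}\,dF^A(s)+O_z(\delta^\theta)+o(1). \tag{11}$$

*Step 3: solving the equation.* Take $A=S$ and recall that $F(0)\to0$. Gronwall's inequality with respect to $dF$ gives
$$\mathbb P(T>t)=(1-F(t))^\gamma+O_z(\delta^\theta)+o(1),\qquad t\le t_* .$$
Substitute this into (11), and write $\Lambda^A(t)=\gamma\int_{-\infty}^t(1-F)^{\gamma-1}dF^A$. The mass after $t_*$ is $(2z)^\gamma$, up to the same errors. Hence
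$$\sup_{A,t}\big|\mathbb P(J\in A,T\le t)-\Lambda^A(t)\big|\le2(2z)^\gamma+O_z(\delta^\theta)+o(1). \tag{12}$$

*Step 4: from $(J,T)$ to $(I,\mathcal T)$.* Let $\mathcal T'$ be the selection time in continuous time. By Lemma 7(1), we have $I=J$ and $\mathcal T'\le T$ with probability at least $1-(2\delta)^\theta$. After $\mathcal T'$ we have $q_I\ge3/4$, so $\mathbb E(T-\mathcal T')^+\le C$ by Lemma 8.

The visit times are independent of the sequence of visited indices, and the $k$th visit occurs at time $k/m+O_P(\sqrt k/m)$. Thus, outside an event of probability $(2\delta)^\theta$,
$$I=J,\qquad |T-\mathcal T|=O_P\big(1+\sqrt{\mathcal T/m}\big).$$

Shifting $t$ by $O(1+\sqrt{t/m})$ changes every $F_i(t)$ by $o(1)$, uniformly. For $t\le2L_i/\kappa$ the shift is $o(\sqrt{L_i})$, and for larger $t$ both values are $1-o(1)$. Over any interval, the increment of $\Lambda^A$ is at most that of $1-(1-F)^\gamma$. So (12) also holds for $(I,\mathcal T)$. Letting $\delta\to0$ and then $z\to0$ completes the proof. ■

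### A.5. Proofs of Corollaries 2 and 3

**Proof** [Proof of Corollary 2] The variables $g_i=\sqrt n\langle w(0),a_i\rangle/\sigma_{\rm init}$ are independent standard normals, and $p_i=g_i^2/\sum_{j\in S}g_j^2$ for $i\in S$. With probability tending to one, (1) holds for a fixed $\beta$, the denominator is $(1+o(1))m/2$, and $\max_ig_i^2\le3\log m$. So Theorem 1 applies.

The indices with $g_i^2<1/\log m$ carry mass $o(1)$. All other indices in $S$ have $L_i=\log m+O(\log\log m)$. Let $F_0$ be defined like $F_i$, with $\log m$ in place of $L_i$, and let $p(A)=\sum_{i\in A}p_i$. Then
$$\sup_{A,t}|F^A(t)-p(A)F_0(t)|\to0 .$$
Truncate the integral defining $\Lambda^A$ at the point where $F=1-z$, which costs at most $z^\gamma$, and integrate by parts to replace $F^A$ by $p(A)F$. Letting $z\to0$ gives
$$\Lambda^A(t)=p(A)\big[1-(1-F_0(t))^\gamma\big]+o(1)$$
uniformly in $A$ and $t$. Taking $t=\infty$ proves the first claim, and taking $A=S$ proves the second.

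Finally, by the law of large numbers, $\sum_ip_i\delta_{g_i}$ converges weakly in probability to the measure $2y^2G'(y)\,dy$ on $y>0$. Combined with the first claim, this proves the third. ■

**Proof** [Proof of Corollary 3] At $t=3\log k/(2\kappa)$ we have $F_i(t)\to1$ for $i\in A$ and $F_i(t)\to0$ for $i\notin A$. Hence
$$\Lambda^A(\infty)\to\gamma\int_0^{1/2}(1-s)^{\gamma-1}\,ds=1-2^{-\gamma}.$$
This is less than $1/2$ because $\gamma<1$. ■

## Appendix B. Proofs for Section 2.4

### B.1. Proof of Theorem 5

Lemma 6 holds for every order of visits. Let $\mu_k$ and $D_k$ be the values of $\max_iq_i$ and $D$ at the start of epoch $k$, so that $\mu_0=p_{\max}$.

During an epoch, each relative weight is multiplied exactly once, by a factor in $[1,3]$. Each share therefore stays within a factor $3$ of its starting value. Consequently $u_i\le4\mu_k$ throughout the epoch, and the values of $u_i$ at the visits satisfy $\sum u_i\ge\beta/3$ and $\sum u_i^2\le16\mu_k$.

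By (3), $D\le\max(D_k,4\mu_k)$ during the epoch, and
$$D_{k+1}\le e^{-\alpha\beta/3}D_k+16\alpha\mu_k .$$
Summing gives $\sum_{j<k}D_j\le C+C\sum_{j<k}\mu_j$.

Every multiplier in epoch $k$ equals $\lambda\exp(O(D_k+\mu_k))$. The common factor $\lambda$ cancels in the shares, so $\mu_{k+1}\le\mu_k\exp(C(D_k+\mu_k))$. Combining these bounds, we obtain
$$\mu_k\le\mu_0\exp\Big(C_0+C_0\sum_{j<k}\mu_j\Big)$$
for some $C_0=C_0(\alpha,\beta)$. By induction, $\mu_k\le e^{2C_0}\mu_0$ for all $k\le e^{-2C_0}/\mu_0$. During these epochs $u_i\le4e^{2C_0}p_{\max}$ for every $i\in S$, and the correlations with all other datapoints are nonpositive. ■
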